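# Approximate-KKT Points of Generalized Nash Equilibrium Problems with Shared Constraints: an Exact Characterization over All Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Approximate-KKT (AKKT) condition underlies the stopping criteria of many algorithms, but Bueno, Haeser and Rojas showed that it may fail at a solution of a Generalized Nash Equilibrium Problem (GNEP). For GNEPs with $C^1$ objectives and an arbitrary closed shared feasible set, we determine exactly which points are AKKT in every formulation by shared $C^1$ constraints, allowing uniquely determined, locally bounded auxiliary variables. No convexity or constraint qualification is assumed. We prove that the supremum, over all formulations, of the limiting KKT residual at a point equals the best rate at which coalitions of players can move the nearby feasible points downhill, continuously and with arbitrarily small infeasibility. If the auxiliary variables need not be unique, the same formula holds without continuity. For one player and a semialgebraic feasible set, the two suprema are the weak slope and the distance from the negative gradient to the limiting normal cone. If this set is also compact, a single smooth formulation has exactly the points of zero weak slope as its AKKT points. Finally, we show that auxiliary variables cannot be dispensed with, and that it is undecidable whether an AKKT point can be removed by reformulation.

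**Key words:** Generalized Nash Equilibrium Problems, Shared constraints, Approximate-KKT conditions, Reformulations, Weak slope, Complementarity constraints.

## 1 Introduction

We study the Generalized Nash Equilibrium Problem (GNEP) with shared constraints. There are $N$ players, and player $v$ chooses $x^v\in\mathbb R^{n_v}$ in order to solve

$$\min_{x^v} f^v(x^v,x^{-v})\quad s.t.\quad (x^v,x^{-v})\in X, \tag{1.1}$$

where $x^{-v}$ collects the variables of the other players. We assume only that the set $X\subset\mathbb R^n$, $n:=n_1+\dots+n_N$, is nonempty and closed, and that each $f^v:\mathbb R^n\to\mathbb R$ is continuously differentiable. A solution is a point that solves the $N$ problems simultaneously. The model includes jointly convex GNEPs [13, 22], standard Nash Equilibrium Problems (NEPs), where $X$ is a product, and nonlinear programming, where $N=1$.

A solver does not receive the set $X$. It receives a *formulation*: finitely many smooth inequalities, possibly involving auxiliary variables such as slacks. It usually stops when the Karush-Kuhn-Tucker (KKT) residual is small, and the points that can be approached in this way are called Approximate-KKT (AKKT) points. In optimization, a local minimizer is an AKKT point whatever the formulation [1].

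Bueno, Haeser and Rojas [6] discovered that games behave differently. In their Example 5.1, two players minimize $x^1$ and $x^2$, respectively, subject to $(x^1-x^2)^2/2\le0$. Every feasible point is a solution and none is AKKT. Hence no solution is a limit point of the augmented Lagrangian methods of [6, 19]. They also proved that AKKT does hold at the solutions of NEPs and at variational equilibria of jointly convex games.

The subject was continued for quasi-equilibrium problems in [5], and with further stationarity conditions and constraint qualifications in [20]. These works keep the constraint functions fixed. However, if the set in the example is written as $x^1\le x^2$, $x^2\le x^1$, then every solution becomes a KKT point. It is thus natural to ask which property of the game itself the AKKT condition expresses.

We answer this question for problem (1.1). In the example, neither player can move alone, but the two can move together and both gain. We prove that a movement of this kind is the only possible reason for AKKT to fail, and that it always causes a failure in some formulation. More precisely, we define a number $s(\bar x)$, the *coalitional slope*, which depends only on $X$ and on the gradients $\nabla_{x^v}f^v(\bar x)$. Our main result, Theorem 4.1, is the identity

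$$\sup_{\text{formulations}}\ \big(\text{limiting KKT residual at }\bar x\big)=s(\bar x). \tag{1.2}$$

Theorem 4.2 is the corresponding identity for formulations whose auxiliary variables are not unique.

To our knowledge, (1.2) is new even in optimization. For $N=1$ and a semialgebraic set, $s(\bar x)$ turns out to be the weak slope of nonsmooth critical point theory [11, 12, 14]. Thus the AKKT points that no reformulation removes are exactly the critical points of that theory. When the set is also compact, we remove all the other points with a single formulation.

Some related facts are known in optimization. Every limiting normal is a limit of nonnegative combinations of constraint gradients [3], which gives one inequality of Theorem 4.2 when $N=1$. Compact epi-Lipschitzian sets have smooth approximations whose normals converge into Clarke's normal cone [9]. For complementarity constraints, C-stationary points are the topologically relevant ones [16] (see [23] for other structures), and the stationarity reached by particular methods is studied in [2, 15, 18]. These results concern particular classes of sets or methods, or give only one implication.

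The inequality $\le$ in (1.2) follows from a pseudo-gradient argument. The main step is the converse, where a constraint function must be built from a merely continuous deformation. We use auxiliary variables as a memory that turns the deformation into a flow. This is inspired by control theory, where additional states may remove obstructions to continuous feedback [10]. The passage from a flow to a monotone function follows the classical constructions of Lyapunov functions [8].

The text is divided as follows. Section 2 defines formulations and their residuals, and Section 3 introduces coalitional descent. Section 4 contains the main theorems. Their consequences for games are given in Section 5, and those for optimization in Section 6. Section 7 has our conclusions.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(x,\rho)$ for the closed ball, and $\mathbb R_+w:=\{\lambda w:\lambda\ge0\}$. The componentwise positive part of $a$ is $a_+$. Smooth means $C^\infty$.

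## 2 Preliminaries

In this section we make precise the two objects on the left-hand side of (1.2). Suppose that player $v$ controls $z^v=(x^v,y^v)$, where the vector $y^v$ of auxiliary variables may be absent. Let $z=(x,y)\in\mathbb R^l$ and $\pi(z):=x$. A $C^1$ map $g:\mathbb R^l\to\mathbb R^m$ defines the game

$$\min_{z^v}f^v(x)\quad s.t.\quad g(z)\le0,\qquad v=1,\dots,N, \tag{2.1}$$

with feasible set $Z:=\{z:g(z)\le0\}$.

**Definition 2.1 (Formulations).** *We call $g$ an extended formulation of $X$ if $\pi(Z)=X$ and $Z\cap\pi^{-1}(C)$ is bounded for every bounded set $C$. We call it a formulation if, in addition, $\pi$ is one-to-one on $Z$.*

For a formulation, $\pi:Z\to X$ is a proper continuous bijection, hence a homeomorphism. Equalities are written as pairs of inequalities. Every closed set has a formulation since, by a theorem of Whitney, it is the zero set of a smooth nonnegative function.

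**Definition 2.2 (AKKT-GNEP, [6]).** *A point $\bar z\in Z$ is an AKKT point of (2.1) if there are $z^k\to\bar z$ and $\lambda^{k,v}\in\mathbb R^m_+$ such that, for all $v$ and $i$,*

$$\nabla_{z^v}f^v(x^k)+\sum_{j=1}^m\lambda_j^{k,v}\nabla_{z^v}g_j(z^k)\to0,\qquad \min\{\lambda_i^{k,v},-g_i(z^k)\}\to0 .$$

From now on we fix $\bar x\in X$ and put

$$p^v:=\nabla_{x^v}f^v(\bar x),\qquad p:=(p^1,\dots,p^N).$$

When there are auxiliary variables, $p^v$ is completed with zeros and keeps its name. For $\bar z\in Z$ with $\pi(\bar z)=\bar x$, let $K^v(z)$ be the convex cone generated by the vectors $\nabla_{z^v}g_i(z)$ with $g_i(\bar z)=0$. It is $\{0\}$ if no constraint is active.

**Definition 2.3 (Limiting KKT residual).** *With the value $z=\bar z$ allowed in the limit, we set*

$$r(\bar z):=\liminf_{z\to\bar z}\ \max_v\ \operatorname{dist}\big(-p^v,K^v(z)\big),\qquad r_g(\bar x):=\min\{r(\bar z):\bar z\in Z,\ \pi(\bar z)=\bar x\}.$$

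The minimum exists because the set is compact and $r$ is lower semicontinuous on it: a constraint that is inactive at $\bar z$ is also inactive nearby. In Definition 2.2 the multipliers of inactive constraints tend to zero, so $\bar z$ is AKKT if and only if $r(\bar z)=0$. We say that *$\bar x$ is AKKT in $g$* when $r_g(\bar x)=0$.

Our constraint functions will be assembled with the next lemma.

**Lemma 2.1.** *Let $Z\subset\mathbb R^l$ be nonempty and closed, and let $\Sigma$ and $B$ be compact sets with $\Sigma\subset\operatorname{int}B$. Let $\delta_j\downarrow0$ and let $\theta_j:\mathbb R^l\to[0,1]$ be smooth functions. Assume that $\theta_j$ vanishes near $Z\cap B$, and that $\theta_j(z)=1$ whenever $z\in B$ and $\operatorname{dist}(z,Z)\ge\delta_j$. Then there is a smooth $P:\mathbb R^l\to\mathbb R_+$ with zero set $Z$ such that, for every $z$ near $\Sigma$, we have $\nabla P(z)\in\mathbb R_+\nabla\theta_j(z)$ for some $j$.*

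*Proof.* By compactness, there is $\delta_j'\in(0,\delta_j)$ such that $\theta_j=0$ at the points of $B$ within distance $\delta_j'$ of $Z$. Thus, on $B$, $\nabla\theta_j(z)\ne0$ implies $\delta_j'<\operatorname{dist}(z,Z)<\delta_j$. Pass to a subsequence with $\delta_{j+1}<\delta_j'$. Then at most one of these gradients is nonzero at each point of $B$.

Choose $c_j>0$ so that $c_j\theta_j$ and its derivatives up to order $j$ are bounded by $2^{-j}$ on $B$. On $\operatorname{int}B$, the function $P_0:=\sum_jc_j\theta_j$ is smooth, vanishes exactly on $Z$, and has the required gradients. Let $P_1\ge0$ be smooth with zero set $Z$. Let $\chi$ be smooth with values in $[0,1]$, supported in $\operatorname{int}B$ and equal to $1$ near $\Sigma$. Take $P:=\chi P_0+(1-\chi)P_1$. □

## 3 Coalitional Descent for GNEPs

We now define the right-hand side of (1.2), which makes no reference to constraint functions. For $\sigma>0$, let

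$$D_\sigma:=\{d:\ \langle p,d\rangle=-1,\ \ \langle p^v,d^v\rangle\le-\sigma\|d^v\|\ \text{ for all }v\}.$$

This set is convex, compact and possibly empty, and its elements have norm at most $1/\sigma$. Given $d\in D_\sigma$, the players with $d^v\ne0$ form a nonempty coalition. The move of each member reduces that member's cost, to first order, by at least $\sigma$ per unit length. The effect of the partners' moves on this cost is not counted.

**Definition 3.1.** *A $\sigma$-descent path is a map $\gamma:[0,\tau]\to\mathbb R^n$ such that $\gamma(t')-\gamma(t)\in(t'-t)D_\sigma$ whenever $t<t'$.*

Equivalently, $\gamma$ is Lipschitz and $\gamma'\in D_\sigma$ almost everywhere. A uniform limit of $\sigma$-descent paths is a $\sigma$-descent path.

**Definition 3.2 (Descent deformation).** *Let $\Sigma\subset X$ be nonempty and compact. We say that $X$ admits a $\sigma$-descent deformation near $\Sigma$ if there is $\tau>0$ with the following property, where $A:=\{x\in X:\operatorname{dist}(x,\Sigma)\le\tau\}$. For every $\delta>0$ there is a continuous map $H:A\times[0,\tau]\to\mathbb R^n$ such that each $H(x,\cdot)$ is a $\sigma$-descent path that starts at $x$ and stays within distance $\delta$ of $X$.*

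Note that $\tau$ does not depend on $\delta$.

**Definition 3.3 (Slopes).** *The coalitional slope $s(\bar x)$ is the supremum of the $\sigma>0$ such that $X$ admits a $\sigma$-descent deformation near $\{\bar x\}$. The path slope $\hat s(\bar x)$ is the supremum of the $\sigma>0$ such that, for some $\tau>0$, a $\sigma$-descent path $\gamma:[0,\tau]\to X$ starts at every point of $X\cap B(\bar x,\tau)$. The supremum of the empty set is taken to be $0$.*

Letting $\delta\to0$ and using the Arzelà-Ascoli theorem, we get $s(\bar x)\le\hat s(\bar x)$.

**Example 3.1 (A solution with positive slope).** In [6, Example 5.1], $X$ is the diagonal of $\mathbb R^2$ and $p=(1,1)$. The map $H(x,t):=x-(t/2,t/2)$ is a $1$-descent deformation, and $D_\sigma=\emptyset$ for $\sigma>1$. Hence $s(\bar x)=\hat s(\bar x)=1$ at every solution.

**Example 3.2 (The two slopes may differ).** Let two scalar players minimize $-x^1$ and $-x^2$ on $L:=\{x\in\mathbb R^2_+:x^1x^2=0\}$, and let $\bar x=0$. Every point can move outwards along an axis, so $\hat s(0)=1$.

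On the other hand, suppose that $H$ is as in Definition 3.2, with $\delta<\tau/4$. The connected set $H(A,\tau)$ is contained in $\{x:\operatorname{dist}(x,L)\le\delta,\ x^1+x^2\ge\tau\}$, which has two components. The coordinates do not decrease along descent paths, so the paths from $(\tau,0)$ and $(0,\tau)$ end in different components. This is a contradiction, and $s(0)=0$.

To connect descent directions with residuals, define

$$e(w):=\max_v\ \operatorname{dist}(-p^v,\mathbb R_+w^v).$$

**Lemma 3.1.** *Let $\sigma>0$. If $e(w)>\sigma$, there is $d\in D_\sigma$ with $\langle w,d\rangle\le0$. If such a $d$ exists, then $e(w)\ge\sigma$.*

*Proof.* Let $e(w)>\sigma$ and let $v$ attain the maximum. Let $u$ be the difference between $-p^v$ and its projection on $\mathbb R_+w^v$. Then $\langle w^v,u\rangle\le0$ and $\langle p^v,u\rangle=-\|u\|^2<-\sigma\|u\|$. Take $d^v:=u/\|u\|^2$ and let the other blocks of $d$ be zero.

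Conversely, if $d\in D_\sigma$ and $\langle w,d\rangle\le0$, some $v$ has $d^v\neq0$ and $\langle w^v,d^v\rangle\le0$. For all $\lambda\ge0$ we then have $\|p^v+\lambda w^v\|\,\|d^v\|\ge-\langle p^v+\lambda w^v,d^v\rangle\ge\sigma\|d^v\|$. □

Everything in this section also applies to the game (2.1), with blocks $z^v$, and we use the same symbols there. The projection $\pi$ maps the set $D_\sigma$ of the larger space into that of $\mathbb R^n$, so it maps $\sigma$-descent paths to $\sigma$-descent paths.

## 4 The KKT Residual over All Formulations

This section contains our main results. We first show that a positive residual produces a descent deformation.

**Proposition 4.1.** *Let $r(\bar z)>\sigma>0$ in (2.1), and let $P:=\frac12\|g_+\|^2$.*

*(a) There is a closed ball $B$ centered at $\bar z$ such that, for every $\eta>0$, some smooth $V:\mathbb R^l\to D_\sigma$ satisfies $\langle\nabla P,V\rangle\le\eta$ on $B$.*

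*(b) $Z$ admits a $\sigma$-descent deformation near $\{\bar z\}$.*

*Proof.* Take $B=B(\bar z,2\rho)$ so small that, on $B$, the constraints inactive at $\bar z$ are negative and $\max_v\operatorname{dist}(-p^v,K^v(z))>\sigma$. The function $P$ is $C^1$, and $\nabla_{z^v}P(z)\in K^v(z)$ on $B$. Hence $e(\nabla P(z))>\sigma$, and Lemma 3.1 gives $d_z\in D_\sigma$ with $\langle\nabla P(z),d_z\rangle\le0$.

The inequality $\langle\nabla P,d_z\rangle<\eta$ holds near $z$. Combine finitely many of the vectors $d_z$ by a smooth partition of unity, using any element of $D_\sigma$ outside $B$. Since $D_\sigma$ is convex, this proves (a).

The trajectories of $V$ are $\sigma$-descent paths and depend continuously on the initial point. Those starting in $Z\cap B(\bar z,\rho)$ remain in $B$ up to time $\sigma\rho$, and $P\le\eta\sigma\rho$ along them. Since $B$ is compact and $P$ vanishes only on $Z$, they stay within any prescribed distance of $Z$ when $\eta$ is small. □

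We turn to the converse. The paths of a deformation may cross or merge, so in general they are not the trajectories of a vector field. We separate them by letting each player record his or her own displacement.

**Proposition 4.2.** *Let $\Sigma\subset X$ be a nonempty compact set on which $\langle p,\cdot\rangle$ is constant. Assume that $X$ admits a $\sigma$-descent deformation near $\Sigma$, and let $0<\sigma'<\sigma$. Give each player auxiliary variables $y^v\in\mathbb R^{n_v}$. Then there is a smooth $P:\mathbb R^{2n}\to\mathbb R_+$ with zero set $Z:=X\times\{0\}$ such that $e(\nabla P(z))\ge\sigma'$ for all $z$ near $\Sigma\times\{0\}$.*

*Proof.* Let $\tau$ and $A$ be as in Definition 3.2. Since $D_\sigma\ne\emptyset$, we have $p\neq0$. Put $\rho:=\min\{\tau,\tau/(3\|p\|)\}$, and let $B$ be the closed $\rho$-neighborhood of $\Sigma\times\{0\}$. In Steps 1 to 3 we fix $\delta>0$ and a corresponding map $H$.

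*Step 1: smoothing.* Extend each path $H(x,\cdot)$ beyond $\tau$ with a fixed velocity in $D_\sigma$. For $\epsilon>0$, the map $h_0(x,t):=(H(x,t+\epsilon)-H(x,t))/\epsilon$ is continuous and has values in $D_\sigma$. Its integral over $[0,t]$ is the difference of the averages of $H(x,\cdot)$ over $[t,t+\epsilon]$ and $[0,\epsilon]$. This differs from $H(x,t)-x$ by at most $\epsilon/\sigma$.

By a partition of unity, $h_0$ is a uniform limit on $A\times[0,\tau]$ of smooth maps $\mathbb R^{n+1}\to D_\sigma$. Hence there is a smooth $h:\mathbb R^{n+1}\to D_\sigma$ such that the paths

$$\gamma_a(t):=a+\int_0^th(a,t')\,dt',\qquad a\in A,\quad t\in[0,\tau],$$

stay within distance $2\delta$ of $X$.

*Step 2: a flow.* Choose $\kappa>0$ with $\kappa\tau/\sigma\le\delta$ and $\sigma/\sqrt{1+\kappa^2}\ge\sigma'$. Define

$$V(x,y):=(d,\kappa d),\qquad\text{where}\quad d:=h\Big(x-\frac y\kappa,\ -\frac{\langle p,y\rangle}\kappa\Big).$$

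The block of player $v$ is $(d^v,\kappa d^v)$, so $V$ has values in $D_{\sigma'}$. The field $V$ is smooth and bounded, and therefore it has a global flow $\Phi_t$. For $a\in A$ and $t\in[0,\tau]$ we have

$$\Phi_t(a,0)=\big(\gamma_a(t),\ \kappa(\gamma_a(t)-a)\big).$$

Indeed, along the curve on the right, $x-y/\kappa=a$ and $-\langle p,y\rangle/\kappa=t$, so this curve solves the differential equation. These trajectories stay within distance $3\delta$ of $Z$.

*Step 3: a function that does not increase along the flow.* Note that $Z\cap B\subset A\times\{0\}$. Hence $Z\cap B$ has an open neighborhood $G$, contained in the $2\rho$-neighborhood of $\Sigma\times\{0\}$, whose trajectories stay at distance less than $4\delta$ from $Z$ during $[0,\tau]$. Take a smooth $\beta\ge0$, compactly supported in $G$ and positive on $Z\cap B$, and set

$$b(z):=\int_{-\infty}^0\beta(\Phi_t(z))\,dt .$$

The function $\langle p,\cdot\rangle$ decreases at unit rate along the flow. So the integrand vanishes for large $|t|$, locally uniformly in $z$, and $b$ is smooth. Moreover, $b>0$ on $Z\cap B$ and $\langle\nabla b,V\rangle=\beta\ge0$.

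If $z\in B$ and $b(z)>0$, then $z=\Phi_t(z')$ for some $z'\in G$ and $t\ge0$. Since $\langle p,\cdot\rangle$ is constant on $\Sigma\times\{0\}$,

$$t=\langle p,z'-z\rangle\le3\rho\|p\|\le\tau,$$

and so $\operatorname{dist}(z,Z)<4\delta$.

Let $c:=\min_{Z\cap B}b>0$. Take a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[c/2,\infty)$. The function $\theta:=\psi\circ b$ vanishes near $Z\cap B$, equals $1$ at the points of $B$ at distance at least $4\delta$ from $Z$, and satisfies $\langle\nabla\theta,V\rangle\le0$.

*Step 4: conclusion.* The set $B$ does not depend on $\delta$. Apply Steps 1 to 3 with $\delta=1/j$ to obtain $\theta_j$ and $V_j$, and let $P$ be given by Lemma 2.1. For each $z$ near $\Sigma\times\{0\}$ there is $j$ with $\langle\nabla P(z),V_j(z)\rangle\le0$. Since $V_j(z)\in D_{\sigma'}$, Lemma 3.1 gives $e(\nabla P(z))\ge\sigma'$. □

**Theorem 4.1.** *For every GNEP (1.1) and every $\bar x\in X$,*

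$$\sup\{r_g(\bar x):g\text{ is a formulation of }X\}=s(\bar x).$$

*The supremum does not change if $g$ is required to be a single smooth function on $\mathbb R^{2n}$ with feasible set $X\times\{0\}$. In particular, $\bar x$ is AKKT in every formulation if and only if $s(\bar x)=0$.*

*Proof.* Let $g$ be a formulation with $r_g(\bar x)>\sigma>0$, and let $\iota:X\to Z$ be the continuous inverse of $\pi$. Proposition 4.1 gives a $\sigma$-descent deformation of $Z$ near $\{\iota(\bar x)\}$, with maps $H$. The maps $(x,t)\mapsto\pi(H(\iota(x),t))$ form a $\sigma$-descent deformation of $X$ near $\{\bar x\}$. Hence $r_g(\bar x)\le s(\bar x)$.

Conversely, let $0<\sigma'<s(\bar x)$. Proposition 4.2 with $\Sigma=\{\bar x\}$ gives a formulation $g=P$ with $r_P(\bar x)=\liminf_{z\to(\bar x,0)}e(\nabla P(z))\ge\sigma'$. □

Auxiliary variables that are not unique can also select one path among many. This removes the continuity requirement.

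**Theorem 4.2.** *For every GNEP (1.1) and every $\bar x\in X$,*

$$\sup\{r_g(\bar x):g\text{ is an extended formulation of }X\}=\hat s(\bar x).$$

*Proof.* Let $r_g(\bar x)>\sigma>0$. By Proposition 4.1 and the Arzelà-Ascoli theorem, each point of $Z$ over $\bar x$ has a neighborhood in $Z$ from whose points there start $\sigma$-descent paths in $Z$ of a common duration. Finitely many of these neighborhoods cover the compact set $Z\cap\pi^{-1}(\bar x)$. Since $\pi:Z\to X$ is proper, they cover $Z\cap\pi^{-1}(B(\bar x,\tau))$ for some $\tau>0$. Projecting the paths gives $\hat s(\bar x)\ge\sigma$.

Conversely, let $\sigma$ and $\tau$ be as in the definition of $\hat s(\bar x)$, and put $\rho:=\min\{\tau,\tau/(4\|p\|)\}$. The $\sigma$-descent paths $[0,\tau]\to X$ that start in $B(\bar x,\rho)$ form a nonempty compact metric space. This space is therefore the image of the Cantor set $\mathcal C\subset[0,1]$ under a continuous map $c\mapsto\gamma_c$. Give the variable $c$ to player 1, and define

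$$Y:=\{(\gamma_c(t),c):c\in\mathcal C,\ t\in[0,\tau]\}\ \cup\ \{(x,2):x\in X,\ \|x-\bar x\|\ge\rho\}.$$

This is a closed subset of $X\times[0,2]$ that projects onto $X$.

If $(x,c)\in Y$ and $\|x-\bar x\|<\rho$, then $x=\gamma_c(t)$, where $t=\langle p,\gamma_c(0)-x\rangle\le\tau/2$ depends continuously on $(x,c)$. Thus

$$H((x,c),t'):=(\gamma_c(t+t'),c),\qquad 0\le t'\le\tau/2,$$

is a $\sigma$-descent deformation of $Y$ near the compact set $\Sigma$ of points of $Y$ over $\bar x$. The function $\langle p,\cdot\rangle$ is constant on $\Sigma$. For any $\sigma'\in(0,\sigma)$, Proposition 4.2 applied to $Y$ gives an extended formulation of $X$ whose residual is at least $\sigma'$ at every point over $\bar x$. □

For instance, the origin in Example 3.2 is not a solution, and yet it is AKKT in every formulation. Some extended formulation removes it.

## 5 Consequences for GNEPs

We first express the path slope through normal vectors. Recall that $w$ belongs to the proximal normal cone $N_X(x)$ if $x$ is a nearest point of $X$ to $x+tw$ for some $t>0$.

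We use the following weak invariance theorem [7, Chapter 4, Theorem 2.4]. Let $G$ be a bounded multifunction on $\mathbb R^n$ with closed graph and nonempty convex values. If $\min_{d\in G(x)}\langle w,d\rangle\le0$ for all $x\in X$ and $w\in N_X(x)$, then a solution of $\gamma'\in G(\gamma)$ that remains in $X$ for all $t\ge0$ starts at every point of $X$.

**Theorem 5.1.** *With the value $x=\bar x$ allowed in the limit,*

$$\hat s(\bar x)=\liminf_{x\to\bar x,\ x\in X}\ \ \inf_{w\in N_X(x)}e(w). \tag{5.1}$$

*Proof.* Suppose that a $\sigma$-descent path in $X$ starts at $x$. A limit point of its difference quotients at $0$ is a vector $d\in D_\sigma$ with $\langle w,d\rangle\le0$ for all $w\in N_X(x)$. Lemma 3.1 then gives the inequality $\le$.

Suppose now that the right-hand side exceeds $\sigma>0$. By Lemma 3.1, there is an open ball $U$ around $\bar x$ such that, for all $x\in X\cap U$ and $w\in N_X(x)$, some $d\in D_\sigma$ satisfies $\langle w,d\rangle\le0$. Apply the invariance theorem with $G:=D_\sigma$ on $U$ and $G:=\operatorname{conv}(D_\sigma\cup\{0\})$ outside $U$. Solutions that start near $\bar x$ remain in $U$ for a uniform time, during which they are $\sigma$-descent paths. □

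Thus $\hat s(\bar x)=0$ means that the KKT conditions hold asymptotically with one normal vector, which each player may rescale. This is a limiting form of Rosen's normalized equilibrium [22].

Next we identify solutions for which AKKT is a true optimality condition.

**Corollary 5.1.** *Suppose that some neighborhood of $\bar x$ contains no $x\in X\setminus\{\bar x\}$ such that*

$$f^v(x^v,\bar x^{-v})<f^v(\bar x)\quad\text{for every }v\text{ with }x^v\ne\bar x^v. \tag{5.2}$$

*Then $\bar x$ is AKKT in every extended formulation.*

*Proof.* If a $\sigma$-descent path $\gamma$ in $X$ starts at $\bar x$, then by differentiability $x=\gamma(t)$ satisfies (5.2) for small $t>0$. Hence $\hat s(\bar x)=0$, and Theorem 4.2 applies. □

The hypothesis holds at solutions of NEPs. It holds at Aumann's strong equilibria [4] when each cost depends only on the player's own variables. It also holds, without convexity, whenever $\bar x$ locally minimizes $\sum_v\mu_vf^v(x^v,\bar x^{-v})$ on $X$ for some weights $\mu_v>0$. The corollary therefore extends [6, Theorem 5.3] and the NEP case of [6, Theorem 5.1].

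For a convex set, one explicit formulation attains both suprema.

**Corollary 5.2.** *Let $X$ be convex and $g:=\frac12\operatorname{dist}(\cdot,X)^2$. Then $r_g(\bar x)=s(\bar x)=\hat s(\bar x)$ for all objectives and all $\bar x\in X$. If $X$ is a convex polyhedron, then $\bar x$ fails to be AKKT in some formulation if and only if there is a feasible direction $d\ne0$ at $\bar x$ with $\langle p^v,d^v\rangle<0$ whenever $d^v\ne0$.*

*Proof.* Let $\Pi$ be the projection on $X$. The function $g$ is $C^1$, and $\nabla g(x)=x-\Pi(x)\in N_X(\Pi(x))$. Theorems 5.1 and 4.1 give $\hat s(\bar x)\le r_g(\bar x)\le s(\bar x)\le\hat s(\bar x)$.

A direction as in the statement has a positive multiple in some $D_\sigma$. For a polyhedron, it is feasible with a uniform step at all points of $X$ near $\bar x$, so $s(\bar x)>0$. Conversely, any chord from $\bar x$ of a descent path in $X$ is such a direction. □

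**Remark 5.1.** It is essential that the players share the constraint functions, and not only the set. In the proof of Lemma 2.1, take $Z=X$, $\Sigma=\{\bar x\}$ and any admissible functions $\theta_j$, and sum separately over the odd and the even terms of the subsequence. We get two smooth functions with zero set $X$ whose gradients are never both nonzero near $\bar x$. If players 1 and 2 use one each, then AKKT fails at $\bar x$ as soon as $p^1\ne0$ and $p^2\neq0$.

## 6 The Optimization Case

In this section $N=1$, $f:=f^1$ and $p=\nabla f(\bar x)$. The right-hand side of (5.1) is now the distance from $-p$ to the limiting normal cone $\limsup_{x\to\bar x}N_X(x)$. Hence, for any closed $X$, the points that are AKKT in every extended formulation are exactly the Mordukhovich stationary points. To identify $s(\bar x)$, we recall a notion due to Degiovanni and Marzocchi [12]; see also [14, 17].

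**Definition 6.1 (Weak slope).** *The weak slope $|df|(\bar x)$ of $f$ on $X$ is the supremum of the $\sigma\ge0$ for which there are $\tau>0$ and a continuous map $H:(X\cap B(\bar x,\tau))\times[0,\tau]\to X$ with*

$$\|H(x,t)-x\|\le t,\qquad f(H(x,t))\le f(x)-\sigma t. \tag{6.1}$$

*The point $\bar x$ is critical if $|df|(\bar x)=0$.*

The function $|df|$ is lower semicontinuous on $X$ and is at most $\|\nabla f\|$. We say that $X$ is a *neighborhood retract* if there are an open set $O\supset X$ and a continuous map $R:O\to X$ that is the identity on $X$. Closed semialgebraic sets have this property, since they can be triangulated.

**Theorem 6.1.** *If $N=1$ and $X$ is a neighborhood retract, then $s(\bar x)=|df|(\bar x)$. Hence $\bar x$ is AKKT in every formulation if and only if it is critical.*

*Proof.* Let (6.1) hold and let $0<\sigma'<\sigma$. After reducing $\tau$, we have

$$\langle p,H(x,t)-x\rangle\le-\sigma't\le-\sigma'\|H(x,t)-x\|.$$

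For small $\delta>0$, iterate the map $H(\cdot,\delta)$ exactly $\lfloor\tau/(2\delta)\rfloor$ times from $x\in X\cap B(\bar x,\tau/2)$, and join the iterates by segments. Parametrize this polygon by the decrease of $\langle p,\cdot\rangle$. We obtain a $\sigma'$-descent path of duration at least $\sigma'\tau/4$. It depends continuously on $x$ and stays within distance $\delta$ of $X$. Thus $|df|(\bar x)\le s(\bar x)$.

Conversely, consider a $\sigma$-descent deformation, with $\tau$ so small that all its paths lie in a compact subset of $O$. On that subset, $\|R(x)-x\|\to0$ uniformly as $\operatorname{dist}(x,X)\to0$. Fix $\epsilon>0$ and a small $t_0>0$, and let $t_j:=2^{-j}t_0$. Choose maps $H_j$ as in Definition 3.2 so that $G_j:=R\circ H_j$ differs from $H_j$ by at most $\epsilon t_j$. For $x\in X\cap B(\bar x,\tau/2)$, put $H(x,0):=x$ and

$$H(x,t):=G_j\big(G_{j+1}(x,t_j-t),\ 2t-t_j\big),\qquad t_{j+1}\le t\le t_j .$$

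Since $G_j(x,0)=x$, these formulas agree at the common endpoints. By the convexity of $D_\sigma$, the vector $H(x,t)-x$ is within distance $3\epsilon t$ of $tD_\sigma$. So $H$ is continuous, has values in $X$, and satisfies

$$\|H(x,t)-x\|\le(1/\sigma+3\epsilon)t,\qquad\langle p,H(x,t)-x\rangle\le-(1-3\epsilon\|p\|)t .$$

Rescale the time, use the continuity of $\nabla f$ on a smaller neighborhood, and let $\epsilon\to0$. This gives $|df|(\bar x)\ge\sigma$. □

The formulation of Theorem 4.1 is designed for one point, and it may create AKKT points elsewhere. In the present setting this can be avoided.

**Theorem 6.2.** *Let $N=1$ and let $X$ be a compact neighborhood retract. There is a smooth $P:\mathbb R^n\times\mathbb R^{n+2}\to\mathbb R_+$, depending on $f$, with zero set $Z:=X\times\{0\}$ and such that $r_P(x)=|df|(x)$ for every $x\in X$. In particular, its AKKT points are exactly the critical points.*

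*Proof.* We first prove the following claim.

*Claim.* Let $\sigma:\mathbb R^n\to\mathbb R$ be continuous with $\sigma<|df|$ on $X$, and let $\delta>0$. Then there is a smooth $\theta:\mathbb R^{2n+2}\to[0,1]$ that vanishes near $Z$, equals $1$ at distance at least $2\delta$ from $Z$, and satisfies

$$\operatorname{dist}\big(-(\nabla f(x),0),\ \mathbb R_+\nabla\theta(x,\eta)\big)\ge\sigma(x)-2\delta\quad\text{whenever }\nabla\theta(x,\eta)\ne0. \tag{6.2}$$

*Step 1: one descent step.* Cover $X$ by finitely many relatively open sets $O_i$, with maps $H_i$ that satisfy (6.1) on $O_i$ for constants $\sigma_i\ge0$ larger than $\sigma$ on $O_i$. Near a critical point we may take $\sigma_i=0$ and $H_i(x,t)=x$. Let $\{\chi_i\}$ be a subordinate partition of unity with compact supports.

For small $h>0$, apply to $x$ in succession the maps $H_i(\cdot,h\chi_i(x))$ with $\chi_i(x)>0$, as in [11]. This defines a continuous $\varphi:X\to X$ with

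$$\|\varphi(x)-x\|\le h,\qquad f(\varphi(x))\le f(x)-\sigma(x)h .$$

Choose $\rho\in(0,h^2)$ such that $U:=\{w:\operatorname{dist}(w,X)\le3\rho\}\subset O$ and $\|R(w)-w\|\le h^2$ on $U$. Take a smooth $u:\mathbb R^n\to\mathbb R^n$ with

$$\|w+u(w)-\varphi(R(w))\|<\rho\quad\text{on }U .$$

For $w\in U$ and $\|x-w\|\le2h$ we have, uniformly as $h\to0$, $\|u(w)\|\le h+2h^2$ and $\langle\nabla f(x),u(w)\rangle\le-\sigma(x)h+o(h)$. Fix $h<1/3$ so small that all such $x$ and $w$ satisfy $\operatorname{dist}(x,X)<\delta$ and

$$\langle\nabla f(x),u(w)\rangle<-(\sigma(x)-\delta)\|u(w)\|\qquad\text{if }\sigma(x)\ge2\delta. \tag{6.3}$$

*Step 2: a memory that is periodically erased.* Let $\alpha,\beta\ge0$ be smooth $1$-periodic functions, supported modulo $1$ in $(\frac13,\frac23)$ and $(\frac23,1)$, respectively. Choose them so that $\int_0^1\beta=1$ and $\epsilon:=\exp(-\int_0^1\alpha)<\rho/(2h)$. On $\mathbb R^n\times\mathbb R^n$ consider the system

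$$x'=\beta(t)\,u(x+y),\qquad y'=-\alpha(t)\,y-\beta(t)\,u(x+y).$$

In each period, $y$ is first multiplied by $\epsilon$. After that, $w:=x+y$ is constant while $x$ moves along a segment by $u(w)$. So the solutions are global, and the period map is

$$\Psi(x,y)=\big(w+u(w)-\epsilon y,\ \epsilon y-u(w)\big),\qquad w=x+\epsilon y .$$

Let $S:=\{(x,y):\operatorname{dist}(x,X)\le2\rho,\ \|y\|\le2h\}$. If a period starts in $S$, then $w\in U$, and $\|x(t)-w\|\le2h$ throughout that period. The formula for $\Psi$ also gives $\Psi(S)\subset\operatorname{int}S$.

*Step 3: a Lyapunov function.* Let $\theta_0:\mathbb R^{2n}\to[0,1]$ be smooth, equal to $1$ outside $S$ and to $0$ on $\Psi(S)\cup(X\times\{0\})$. For a solution $\xi(\cdot)$, put $a_j:=\theta_0(\xi(j))$, $j\in\mathbb Z$. If $a_j<1$, then $\xi(j)\in S$ and $a_{j+1}=0$. Thus the sequence $(a_j)$ is nonincreasing, and two equal consecutive terms must be $0$ or $1$.

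Let $k$ be a smooth probability density that is positive exactly on $(0,2)$ and satisfies $\int_0^{1/3}k\ge3/4$. Define

$$Q(\xi(t),t):=\sum_{j\in\mathbb Z}a_j\int_{t-j-1}^{t-j}k(t')\,dt' .$$

This is a smooth function on $\mathbb R^{2n}\times\mathbb R$, with values in $[0,1]$ and $1$-periodic in $t$. It has the following properties.

(i) If $Q(\xi(t),t)<1$, then $\xi(\lfloor t\rfloor)\in S$. Indeed, $a_j<1$ for some $j\le t$.

(ii) $Q(x,0,\frac13)\le\frac14$ for $x\in X$. Indeed, the solutions are constant on $[0,\frac13]$, so $a_0=0$.

(iii) Where $0<Q<1$, the derivative of $Q$ along solutions is negative. This derivative is $\sum_j(a_j-a_{j-1})k(t-j)\le0$. If it vanishes, all the $a_j$ with positive weight in $Q$ are equal. There are at least two consecutive ones, so $Q\in\{0,1\}$.

*Step 4: the function $\theta$.* Regard $2\pi t$ as the polar angle of $\omega\in\mathbb R^2\setminus\{0\}$, and let $\omega_0$ be the unit vector with $t=\frac13$. Put $\eta:=(y,\omega-\omega_0)$ and

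$$\tilde Q(x,\eta):=Q(x,y,t)+4(\|\omega\|-1)^2 .$$

By (ii), $\tilde Q\le\frac14$ on $Z$. By (i), the set $\{\tilde Q\le\frac23\}$ is compact and $\operatorname{dist}(x,X)<\delta$ on it.

Take a point of the compact set $M:=\{\frac13\le\tilde Q\le\frac23,\ \sigma(x)\ge2\delta\}$. Let $w\in U$ be the point associated with its current period, and let $d:=u(w)$. Then $d$ satisfies (6.3). Moreover, there is $b\in\mathbb R^{n+2}$ with $\langle\nabla\tilde Q,(d,b)\rangle<0$. This is clear if $\nabla_\eta\tilde Q\ne0$. Otherwise $\|\omega\|=1$, $\partial_tQ=0$ and $\nabla_yQ=0$. Then (iii) gives $\beta(t)\langle\nabla_xQ,u(w)\rangle<0$, and $b=0$ works.

The strict inequalities

$$\langle\nabla\tilde Q,(d,b)\rangle<0,\qquad\langle\nabla f(x),d\rangle<-(\sigma(x)-\delta)\|(d,\kappa b)\|$$

hold near the given point for all small $\kappa>0$. By compactness, for all small $\kappa$ every point of $M$ has such a pair $(d,b)$.

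Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Set $\theta(x,\eta):=\psi(\tilde Q(x,\eta/\kappa))$, extended by $1$ where $\tilde Q$ is undefined. If $\nabla\theta\neq0$ and $\sigma(x)\ge2\delta$, then $\langle\nabla\theta,(d,\kappa b)\rangle\le0$, and (6.2) follows as in Lemma 3.1. If $\sigma(x)<2\delta$, then (6.2) is trivial. Finally, for small $\kappa$, $\theta<1$ implies $\|\eta\|<\delta$. The claim is proved.

*Step 5: conclusion.* The continuous functions

$$\sigma_j(x):=\inf_{x'\in X}\{|df|(x')+j\|x-x'\|\}-1/j$$

increase with $j$. On $X$ they are smaller than $|df|$ and, by lower semicontinuity, converge to it. Apply the claim with $\sigma_j$ and $\delta=1/j$, and then Lemma 2.1 with $\Sigma=Z$, to obtain $P$.

Fix $\bar x\in X$ and $J$. Near $(\bar x,0)$ the functions $\theta_j$ with $j<J$ vanish. Hence, at each nearby point, either $\nabla P=0$, or (6.2) holds for $\nabla P$ with lower bound $\sigma_J(x)-2/J$. In the first case $e(\nabla P)=\|p\|\ge|df|(\bar x)$. Thus $r_P(\bar x)\ge\sigma_J(\bar x)-2/J$ for all $J$, and so $r_P(\bar x)\ge|df|(\bar x)$. The opposite inequality follows from Theorems 4.1 and 6.1. □

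We next consider complementarity constraints, $X=\{x:(a_i(x),b_i(x))\in L,\ i=1,\dots,m\}$, where $a_i$ and $b_i$ are $C^1$ and $L$ is the set of Example 3.2. The point $\bar x$ is *C-stationary* if

$$\nabla f(\bar x)=\sum_{a_i(\bar x)=0}\alpha_i\nabla a_i(\bar x)+\sum_{b_i(\bar x)=0}\beta_i\nabla b_i(\bar x)$$

for some scalars such that $\alpha_i\beta_i\ge0$ whenever $a_i(\bar x)=b_i(\bar x)=0$.

**Corollary 6.1.** *Assume that the gradients in the two sums above are linearly independent. Then $\bar x$ is AKKT in every formulation if and only if it is C-stationary.*

*Proof.* In suitable local $C^1$ coordinates, $\bar x=0$ and $X=L^q\times\{0\}\times\mathbb R^k$. The proof of Theorem 6.1 uses a retraction only near $\bar x$, so it applies. Criticality is preserved by the change of coordinates and by replacing $f$ with its linear part.

If $\bar x$ is not C-stationary, then either $f$ is nonconstant on $\mathbb R^k$, or $\alpha_i\beta_i<0$ on some factor $L$. In the second case, $f$ maps that factor onto $\mathbb R$ by a bi-Lipschitz homeomorphism. In both cases, sliding along one factor shows that $|df|(0)>0$.

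If $\bar x$ is C-stationary, write $X=L^j\times X'$, with $f\le0$ on $L^j$ and $f\ge0$ on $X'$. Suppose that (6.1) holds with $\sigma>0$. Restrict $H(\cdot,t)$ to $L^j\times\{0\}$ and project it on $L^j$. For small $t>0$, the resulting map is close to the identity and $f<0$ on its image, so it omits the origin. Since $L^j$ is homeomorphic to $\mathbb R^j$, this contradicts Brouwer's theorem. If $j=0$, the contradiction is immediate. □

So, under linear independence, no formulation makes AKKT imply more than C-stationarity. The last results show that the topological nature of the criterion cannot be avoided.

**Proposition 6.1.** *Let $f=\langle p,\cdot\rangle$, let $\Delta$ be a nonempty finite union of simplices in the hyperplane $\{f=-1\}$, and let $X:=\{td:t\ge0,\ d\in\Delta\}$. Then the origin fails to be AKKT in some formulation if and only if $\Delta$ is contractible.*

*Proof.* By Theorem 6.1, we must show that $|df|(0)>0$ if and only if $\Delta$ is contractible.

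If $\Delta$ is contractible, take a continuous $c:\Delta\times\mathbb R_+\to\Delta$ with $c(d,\mu)=d$ for $\mu\le1$ and $c(d,\mu)=d_0$ for $\mu\ge2$. Put

$$H(td,t'):=(t+t')\,c(d,t'/t)\quad(t>0),\qquad H(0,t'):=t'd_0 .$$

This map is continuous and decreases $f$ by $t'$. It moves points by at most $t'(\max_{d\in\Delta}\|d\|+\operatorname{diam}\Delta)$, because $c(d,t'/t)\neq d$ implies $t<t'$. Hence $|df|(0)>0$.

Conversely, let (6.1) hold with $\sigma>0$. For small $t,t'\ge0$, not both zero, $d\mapsto H(td,t')/|f(H(td,t'))|$ is a map of $\Delta$ into itself, continuous jointly in $(d,t,t')$. It is the identity when $t'=0$ and is constant when $t=0$. □

**Corollary 6.2.** *There is no algorithm that decides, given a finite graph with edge set $E$, whether the origin is AKKT in every formulation of*

$$\min\ -\sum_ix_i\quad s.t.\quad x\ge0,\quad x_ix_j=0\ \text{ for all }\{i,j\}\in E .$$

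*Proof.* Here $\Delta$ is the simplicial complex of independent sets of the graph. The barycentric subdivision of any finite simplicial complex has this form: take its nonempty faces as vertices, and join two of them if neither contains the other. Contractibility of finite simplicial complexes is undecidable, by a result of Novikov; see [24, Appendix]. □

**Example 6.1 (Auxiliary variables are necessary).** Newman [21] constructed a contractible finite union of simplices $\Delta_0\subset\mathbb R^5$ whose complement contains a noncontractible loop $\gamma$. Let

$$X:=\{(td,t):t\ge0,\ d\in\Delta_0\}\subset\mathbb R^6,\qquad f(x):=-x_6 .$$

By Proposition 6.1 and Theorem 4.1, the origin is not AKKT in some formulation with six auxiliary variables, all fixed at zero. We show that it is AKKT in every formulation without auxiliary variables.

Otherwise, take $P$, $B$ and $V$ from Proposition 4.1(a). The last component of $V$ is $1$, and $\|V\|\le1/\sigma$ for every $\eta$. Flow the loop $(T\gamma,T)$ backwards for time $T$, where $T>0$ is so small that it remains in $B$ for every $\eta$. This gives loops $(\gamma_t,t)$, $0\le t\le T$. On them, $P$ is at least its positive minimum on the initial loop minus $\eta T$. So they avoid $X$ when $\eta$ is small.

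Thus $\gamma_t/t$, $0<t\le T$, is a homotopy of $\gamma$ in $\mathbb R^5\setminus\Delta_0$. Since $\gamma_0$ avoids the origin, for small $t$ the loop $\gamma_t/t$ lies outside a ball that contains $\Delta_0$. The complement of that ball is simply connected, which contradicts the choice of $\gamma$.

## 7 Conclusions

For GNEPs with shared constraints, we have determined the part of the AKKT condition that does not depend on the formulation. It is a stationarity condition against continuous movements of coalitions, while a solution is only required to resist unilateral deviations. This explains both kinds of discrepancy. A solution may be missed when several players can move together, as in Example 3.1. A point that is not a solution may be AKKT in every formulation when the available descents cannot be chosen continuously, as in Example 3.2.

In practical terms, the slopes bound what modeling can achieve for a method that stops at a small KKT residual. The constraint functions built here show that these bounds are sharp. We do not propose them for computation, since they depend on the objectives, are not analytic, and have infeasible stationary points.

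Several questions remain open. We obtained one formulation that is optimal at all points only for convex sets and, when $N=1$, for compact neighborhood retracts. We do not know whether this is possible for nonconvex games, or whether, for a nonconvex set, one formulation can be optimal for all objectives. Games in which the players have different constraint functions are not covered, and Remark 5.1 shows that they need a different criterion.
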